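\documentclass[12pt]{article}
\usepackage{a4wide}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{charter}

\newcommand{\ncgmf}{\textsc{nc-gmf}}
\newcommand{\gmf}{\textsc{gmf}}
\newcommand{\ftp}{\textsc{ftp}}
\newcommand{\RBF}{\textsc{rbf}}
\newcommand{\PiTwo}{\Pi_2^{\mathrm{p}}}
\newcommand{\SigmaTwo}{\Sigma_2^{\mathrm{p}}}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\title{FTP Schedulability is PSPACE-Complete for the Non-Cyclic Generalized Multiframe Task Model with Constrained Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent tasks with constrained deadlines and binary-encoded parameters, scheduled with fixed task priorities on one preemptive processor. We prove that schedulability is PSPACE-complete for non-cyclic generalized multiframe tasks, even with at most two configurations per task. It is also PSPACE-complete for recurring branching and digraph tasks, and it is $\PiTwo$-complete for cyclic multiframe and generalized multiframe tasks.
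\end{abstract}

\section{Introduction}
This paper studies the cost of deciding \emph{exactly} whether Non-Cyclic Generalized Multiframe (\ncgmf) tasks meet their deadlines under a Fixed Task Priority (\ftp) scheduler. The model is due to Moyo et al.~\cite{Moyo}. It also serves to describe multi-mode and engine-control tasks~\cite{HuangChen,Davis}, and it is a special case of the digraph model of Stigge et al.~\cite{digraph}. Berten and Goossens~\cite{BG} identified its critical instant and derived a pseudo-polynomial test. Their test is only sufficient: to avoid enumerating the scenarios of a task, it replaces them by their upper envelope.

Formally, we are given independent tasks $\tau_1,\dots,\tau_M$, listed by decreasing priority, which share one preemptive processor. An \ncgmf{} task $\tau_i$ has $N_i$ \emph{configurations} $(C_i^k,D_i^k,T_i^k)$, and each of its jobs may be in any of them. A job in configuration $k$ needs up to $C_i^k$ units of execution within $D_i^k$ time units of its release, and the next job of the task comes at least $T_i^k$ time units later. A task with one configuration is \emph{sporadic}. The task set is \emph{schedulable} if no legal sequence of jobs leads to a deadline miss.

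We also treat the neighbouring models, which are surveyed in~\cite{survey}. A \emph{digraph} task is a directed graph whose vertices carry an execution requirement and a relative deadline, and whose edges carry a minimum separation. Its jobs follow a walk that may start at any vertex. An \ncgmf{} task is thus a complete graph with loops, in which a separation depends only on the vertex being left. A (cyclic) \gmf{} task~\cite{GMF} is a cycle, and it is a \emph{multiframe} task~\cite{MokChen} if its vertices share one deadline and its edges one separation. A \emph{recurring branching} task~\cite{RB} is a rooted tree with an edge from each leaf back to the root, all cycles having the same total separation, called the period.

Throughout, deadlines are \emph{constrained}: the deadline of a vertex is at most every separation leaving it. They are \emph{implicit} if each equals the smallest such separation. Parameters are positive rationals written in binary, unless stated otherwise; a change of time unit makes them integers. The \emph{utilization} of an \ncgmf{} task set is $\sum_i\max_k C_i^k/T_i^k$. For digraph tasks we take the maximum over edges, which can only overestimate the long-run utilization. A priority order is \emph{deadline monotonic} if it sorts the tasks by their smallest deadline.

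For sporadic tasks, \ftp{} schedulability is NP-complete, as shown by Ekberg and Yi~\cite{EY17}, and all the above models inherit this hardness. Stigge and Yi~\cite{SY12} proved strong coNP-hardness for cyclic \gmf{} tasks and the models that contain them. This does not cover \ncgmf{} tasks, which cannot impose an order on their configurations. For digraph tasks there are exact tests with exponential worst-case running time~\cite{SY15}, and the envelope test has speedup factor~2~\cite{Guan}. To our knowledge, the exact complexity with binary parameters was not known for any of these models beyond the sporadic one. Hardness above NP and coNP has been obtained in settings with further sources of difficulty, such as several processors~\cite{GGL,BM,EB21}, the selection of tasks~\cite{VTS}, or the search for a pinwheel schedule~\cite{pinwheel}. None of these is present here. In fact, under EDF, \ncgmf{} tasks with implicit deadlines are schedulable exactly when their utilization is at most one.

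\medskip
\noindent\textbf{This research.} We determine the complexity of \ftp{} schedulability for each of these models. We prove that it is (i)~PSPACE-complete for \ncgmf{} tasks, even if each task has at most two configurations and these have the same ratio $C/T$ (Theorem~\ref{thm:main}); (ii)~PSPACE-complete for recurring branching tasks and for digraph tasks (Theorem~\ref{thm:rb}); and (iii)~$\PiTwo$-complete for cyclic \gmf{} and multiframe tasks (Theorem~\ref{thm:mf}). Each lower bound holds with deadline monotonic priorities, and either with implicit deadlines or with utilization below any fixed positive constant. These reductions use exponentially large numbers. We also prove that (iv)~with unary parameters and any number of configurations, the \ncgmf{} problem is coNP-complete (Theorem~\ref{thm:unary}). Hence some pessimism is unavoidable in a pseudo-polynomial test such as that of~\cite{BG}, unless $\mathrm{P}=\mathrm{NP}$.

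\section{Critical Instant and Upper Bounds}

We start from the dense scenarios of~\cite{BG}.

\begin{definition}
A \emph{dense scenario} $\Sc_i$ of $\tau_i$ is a legal sequence of jobs, with full execution requirements, in which the first job is released at time $0$ and each later job as early as its separation allows. Its \emph{request bound function} $\RBF_{\Sc_i}(t)$ is the total requirement of the jobs released in $[0,t)$.
\end{definition}

The next condition is known (see~\cite{BG} for \ncgmf{} tasks and~\cite{SY15} for digraph tasks). We recall the argument, since everything else rests on it.

\begin{property}\label{prop:exact}
A set of digraph tasks is unschedulable if and only if there are a task $\tau_i$, a vertex of $\tau_i$ with requirement $C$ and deadline $D$, and dense scenarios $\Sc_1,\dots,\Sc_{i-1}$ such that
\begin{equation}\label{eq:exact}
C+\sum_{j<i}\RBF_{\Sc_j}(t)>t\qquad\text{for all } t\in(0,D].
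\end{equation}
\end{property}

\begin{proof}
Suppose that \eqref{eq:exact} holds, and release the job at time $0$ together with these scenarios. If it completed at some $t\le D$, all the work on the left of \eqref{eq:exact} would have been done in $[0,t)$, which is impossible.

Conversely, let $J$ be the first job of some task $\tau_i$ to miss its deadline, and let $r$ be its release time. The earlier jobs of $\tau_i$ are complete at $r$, because deadlines are constrained. Let $r'\le r$ be the last instant at which all higher priority jobs released strictly earlier are complete. For $t\in(0,D]$, the interval $[r',r'+t)$ is entirely spent on higher priority jobs released in it and on fewer than $C$ units of $J$. Take $r'$ as the origin and move these higher priority releases to the left until the scenarios are dense. The work released before any given instant does not decrease, so \eqref{eq:exact} holds.
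\end{proof}

\begin{property}\label{prop:upper}
\ftp{} schedulability is in PSPACE for digraph tasks, and in $\PiTwo$ for cyclic \gmf{} tasks. For digraph tasks with integer parameters written in unary, it is in coNP.
\end{property}

\begin{proof}
With integer parameters, request bound functions are constant on each interval $(t-1,t]$ with $t$ an integer, so it is enough to check \eqref{eq:exact} at integers. A nondeterministic machine can guess $\tau_i$ and its vertex, and then run through $t=1,\dots,D$ while guessing the scenarios. It stores only the total work so far and, for each task, the next vertex and its release time. This takes polynomial space, and the first claim follows from Savitch's theorem~\cite{Savitch}. With unary parameters the machine runs in polynomial time.

A dense scenario of a cyclic task is determined by its first vertex, and $\RBF(t)$ is then computable in polynomial time. Schedulability says that \emph{for all} $\tau_i$, vertices of $\tau_i$ and first vertices of the other tasks, \emph{there exists} an integer $t$ violating \eqref{eq:exact}. This is a $\PiTwo$ statement.
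\end{proof}

\section{Checkpoints}

Independent tasks interact only through the sum in \eqref{eq:exact}. In this section we show that a few additional sporadic tasks can make this sum pass exponentially many prescribed tests, while all other instants become irrelevant.

\subsection{Checkpoint Systems}

\begin{definition}\label{def:cs}
A \emph{checkpoint system} consists of:
\begin{itemize}
\item a nonempty set $\Gamma$ of digraph tasks, the \emph{core}, with implicit deadlines and integer execution requirements (which may exceed the deadlines, as they will be scaled down);
\item positive integers $L,G_1,\dots,G_d$, which define the \emph{checkpoints}
$$t(y)=L+\sum_{k=1}^d y_kG_k,\qquad y\in\{0,1\}^d;$$
\item an affine function $\theta(y)=\theta_0+\sum_{k=1}^d\theta_ky_k$ with integer coefficients;
\item an integer $\beta\ge 8(d+1)$.
\end{itemize}
Let $P_k=\gcd(G_{k+1},\dots,G_d)$ for $k<d$, and let $H=P_d=\beta G_d$. Let $Q$ be the least common denominator of the separations in $\Gamma$, let $C_i^{\max}$ be the largest requirement of $\tau_i$, and let
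$$\Lambda=Q\Bigl(\sum_{\tau_i\in\Gamma}C_i^{\max}+\sum_{k=1}^d|\theta_k|\Bigr).$$
We require that:
\begin{itemize}
\item[(C1)] $P_k\ge\beta G_k$ for all $k$;
\item[(C2)] no separation in $\Gamma$ exceeds $H$;
\item[(C3)] $L\ge10\beta\Lambda H^2$.
\end{itemize}
Given a dense scenario for each task of $\Gamma$, we write $W(t)$ for the sum of their request bound functions. The system is \emph{satisfiable} if the scenarios can be chosen so that $W(t(y))\ge\theta(y)$ for all $y\in\{0,1\}^d$.
\end{definition}

\subsection{From Checkpoints to Deadlines}

The construction below builds on two ideas that Ekberg and Yi used for sporadic tasks. Tasks with geometrically growing periods make the demand tight on a sparse set of instants at little cost in utilization~\cite{EY15}, and slightly perturbed periods imitate offsets far from the origin~\cite{EY17}.

\begin{theorem}\label{thm:checkpoint}
From a checkpoint system one can build, in polynomial time, a task set such that:
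\begin{itemize}
\item if the system is satisfiable, the task set is unschedulable under every priority order;
\item otherwise, it is schedulable under deadline monotonic priorities.
\end{itemize}
The task set consists of the core, with all requirements multiplied by a common factor, and of $d+1$ sporadic tasks. It can be given either implicit deadlines or utilization at most $(2d+2)/\beta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the core.} In a dense scenario, a core task releases jobs only at multiples of $1/Q$, and at most one at each. If $t'$ is an integer, $[t,t')$ contains at most $Q(t'-t)$ such multiples. In particular $W(L)\le\Lambda L$, so the system is unsatisfiable if $\theta_0>\Lambda L$. It is satisfiable if $\theta_0\le-\Lambda$. We can therefore clip $\theta_0$ to the interval $[-\Lambda,2\Lambda L]$ without changing the answer.

Multiply all requirements of the core by $s=1/(\beta\Lambda)$. For every integer $t'$ and every $t\in[0,t']$, we get
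\begin{equation}\label{eq:coreburst}
sW(t')-sW(t)\le(t'-t)/\beta .
\end{equation}

\emph{Step 2: the clock.} We add sporadic tasks $\kappa_1,\dots,\kappa_d$, whose requirements are defined recursively by
\begin{equation}\label{eq:ck}
c_k=G_k-\sum_{j<k}c_j\frac{G_k}{P_j}-s\theta_k .
\end{equation}
We have $0<c_k\le2G_k$. Indeed, if this holds for all $j<k$, then $c_j/P_j\le2/\beta$ by (C1), so the sum in \eqref{eq:ck} lies in $[0,G_k/4]$, while $|s\theta_k|\le1/\beta$. As $P_j$ divides $G_k$ for $j<k$, each $c_k$ is an integer multiple of $s$, and so has polynomial size.

Let $E_k=\sum_{j<k}G_j$. Since $G_{j+1}\ge P_j\ge\beta G_j$, we have $E_k<G_k$ and $E_k+G_k<P_k/2$. Thus the checkpoints are ordered like the binary numbers $y_d\cdots y_1$. Let $D\le L+H$ be the last one.

For the moment, let $\kappa_k$ release its jobs at the \emph{nominal} times $o_k+jP_k$ ($j\ge0$), where $o_k=(L+E_k)\bmod P_k$. Let $Z(t)$ be the total work of the nominal releases in $[0,t)$. The sum $\sum_{j\le k}y_jG_j$ is less than $P_k$, and it exceeds $E_k$ exactly when $y_k=1$. So the number of nominal releases of $\kappa_k$ in $[L,t(y))$ is
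\begin{equation}\label{eq:count}
y_k+\sum_{j>k}y_j\frac{G_j}{P_k}.
\end{equation}
Multiplying by $c_k$, summing over $k$ and using \eqref{eq:ck}, we find $Z(t(y))=Z(L)+\sum_ky_k(G_k-s\theta_k)$. Define
$$\sigma(t)\equals t-Z(t)-sW(t),\qquad C\equals L-Z(L)-s\theta_0+s/2 .$$
Then
\begin{equation}\label{eq:slack}
\sigma(t(y))=C+s\bigl(\theta(y)-W(t(y))-\tfrac12\bigr).
\end{equation}

\emph{Step 3: the maximum of $\sigma$ on $[0,D]$ is attained at a checkpoint.} Let $t\in[0,D]$, and let $t'=t(y)$ be the first checkpoint with $t'\ge t$. Let $i$ be the smallest index with $y_i=1$, or $i=d+1$ if $y=0$.

If $i\le d$, the preceding checkpoint $t''<t$ is obtained by setting $y_i=0$ and $y_j=1$ for $j<i$. By \eqref{eq:count}, the interval $[t'',t')$ contains no release of $\kappa_k$ for $k>i$. It contains a single release of $\kappa_i$, which is at $t''$. So only tasks $\kappa_k$ with $k<i$ have releases in $[t,t')$.

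For these tasks $t'\equiv L\pmod{P_k}$, so the $j$-th release before $t'$ is at distance $jP_k-E_k\ge jP_k/2$ from $t'$. At most $2(t'-t)/P_k$ of their releases thus fall in $[t,t')$, and
\begin{equation}\label{eq:clockburst}
Z(t')-Z(t)\le4d(t'-t)/\beta .
\end{equation}
Together with \eqref{eq:coreburst}, this gives $\sigma(t)\le\sigma(t')$, whatever the scenarios of the core.

\emph{Step 4: removing the offsets.} The actual separation and deadline of $\kappa_k$ are both
$$P_k'=P_k\Bigl(1+\frac{o_k}{L-H}\Bigr)\le2H .$$
We compare its dense release $jP_k'$ with the nominal release $o_k+jP_k$. Their difference is $o_k\bigl(jP_k/(L-H)-1\bigr)$. Let $\varepsilon=2H^2/(L-H)$, so that $\varepsilon<s/2<1$ by (C3).
\begin{itemize}
\item If $jP_k<L-H$, the dense release is not later than the nominal one, and both precede $L$.
\item If $L-H\le jP_k\le L+H$, the dense release is later by an amount in $[0,\varepsilon]$.
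\item If $jP_k>L+H$, both come after $D$.
\end{itemize}
Define $Z'$ and $\sigma'$ like $Z$ and $\sigma$, but with the dense releases. Nominal releases and checkpoints are integers, so $\sigma'=\sigma$ at every checkpoint. For any $t\le D$ and $\bar t=\max\{t-\varepsilon,0\}$ we have $Z'(t)\ge Z(\bar t)$, and hence $\sigma'(t)\le\sigma(\bar t)+\varepsilon$.

If $W(t(y))\ge\theta(y)$ for all $y$, Step~3 and \eqref{eq:slack} now give $\sigma'(t)\le C-s/2+\varepsilon<C$ on $(0,D]$. If $W(t(y))<\theta(y)$ for some $y$, then $\sigma'(t(y))\ge C+s/2$, since $W$ and $\theta$ take integer values. Therefore
\begin{equation}\label{eq:equiv}
\forall t\in(0,D]:\ C+Z'(t)+sW(t)>t\quad\Longleftrightarrow\quad\forall y:\ W(t(y))\ge\theta(y).
\end{equation}

\emph{Step 5: the last task.} We add a sporadic task $\tau_*$ with requirement $C$, deadline $D$, and separation either $D$ or $\beta D$. By \eqref{eq:clockburst}, $Z(L)\le4dL/\beta$. With the bounds on $\theta_0$ this gives $L/2\le C\le L+1\le D$. All other deadlines are at most $2H<C$.

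Let $T_i^{\min}$ be the smallest separation of $\tau_i$. Over all tasks other than $\tau_*$, with their final requirements,
\begin{equation}\label{eq:load}
\sum_iC_i^{\max}/T_i^{\min}\le(2d+1)/\beta\le1/2,
\end{equation}
because the core contributes at most $1/\beta$ and each $\kappa_k$ at most $2/\beta$. So the separation $D$ gives implicit deadlines, and the separation $\beta D$ gives utilization at most $(2d+2)/\beta$.

Suppose that the system is satisfiable. If $\tau_*$ has the lowest priority, it can miss its deadline, by \eqref{eq:equiv} and Property~\ref{prop:exact}. Otherwise a task below $\tau_*$ can miss its deadline, which is less than $C$.

Suppose that the system is unsatisfiable, and use a deadline monotonic order, in which $\tau_*$ comes last. By \eqref{eq:equiv}, Condition~\eqref{eq:exact} fails for $\tau_*$. For any other task $\tau_i$, take $t=T_i^{\min}$, its smallest deadline. Each $\tau_j$ with $j\le i$ releases at most $\lceil t/T_j^{\min}\rceil\le2t/T_j^{\min}$ jobs in $[0,t)$. By \eqref{eq:load} their total work is at most $t$, so \eqref{eq:exact} fails for $\tau_i$ too.
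\end{proof}

\section{Lower Bounds}

Fix a rational utilization bound $c\in(0,1]$. We now build three families of checkpoint systems, always with $\beta=\lceil8(d+1)/c\rceil$. In each of them the core, the $G_k$ and the coefficients $\theta_1,\dots,\theta_d$ do not depend on $L$, and $L$ only has to lie in a given residue class. Condition (C3) is then met by choosing $L$ last, with polynomially many bits, and we do not mention it again. We write $[\mathcal{P}]$ for $1$ if the statement $\mathcal{P}$ holds and $0$ otherwise.

\subsection{Subset Sums}

We need the textbook reduction from 3-SAT to Subset Sum~\cite{Sipser}, with some variables kept as parameters. Quantified subset sums have been used as a source of PSPACE-hardness before~\cite{Travers,FJ}.

\begin{property}\label{prop:ss}
Given a 3-CNF formula $\varphi(x,y)$, one can compute in polynomial time \emph{items} with positive integer weights $a_i$, among them one item for each literal $x_k$ or $\neg x_k$, and an affine integer function $A(y)\ge0$, with the following property. For each $y$, every subset of weight $A(y)$ contains exactly one literal of each $x_k$, and the assignments $x$ obtained in this way are exactly those satisfying $\varphi(x,y)$.
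\end{property}

\begin{proof}
Use one decimal digit for each $x_k$ and one for each clause. The weight of a literal has a $1$ in the digit of its variable and, in the digit of each clause, its number of occurrences in that clause. Each clause has two further items, whose weight is a single $1$ in its digit. The target $A(y)$ has a $1$ in each variable digit. In each clause digit it has $3$ minus the number of true $y$-literals of the clause. No sum of weights produces a carry. A clause digit can be completed with its two further items exactly when the clause has at least one true literal.
\end{proof}

\subsection{Non-Cyclic Tasks}

An \ncgmf{} task seems to have no memory, since any configuration may follow any other. However, it does remember its \emph{phase}. Consider a task with separations $K$ and $K+1$, observed on a grid of step $K$. Over much fewer than $K$ jobs, its releases can become later with respect to the grid, but never earlier. The bit ``one unit ahead of the grid'' can thus be cleared but not set, and two such bits whose sum must be $1$ cannot change at all.

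If we now speed the task up very slightly, it gains one unit on the grid at regular intervals, and at those moments the bits can be chosen again. By tuning the speed, we obtain a variable that can be changed exactly as often as its position in a quantifier prefix allows. The universal variables will be supplied by the passing of time.

\begin{theorem}\label{thm:main}
\ftp{} schedulability of \ncgmf{} tasks with constrained deadlines is PSPACE-complete. It remains so if each task has at most two configurations, the configurations of a task have the same ratio $C/T$, priorities are deadline monotonic, and either one of the following holds:
\begin{itemize}
\item[(a)] all deadlines are implicit;
\item[(b)] the utilization is at most $c$, for any fixed $c>0$.
\end{itemize}
Deciding whether \emph{some} priority order makes such a task set schedulable is also PSPACE-complete.
\end{theorem}

We reduce from the PSPACE-complete problem~\cite{Stockmeyer} of evaluating
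$$\Phi=\forall y_n\,\exists x_n\cdots\forall y_1\,\exists x_1\ \varphi(x,y),$$
where $\varphi$ is in 3-CNF. Apply Property~\ref{prop:ss} and write $A(y)=A_0-\sum_kb_ky_k$. Negating $y_k$ in $\varphi$ changes the sign of $b_k$ but not the truth of $\Phi$, so we may assume that all $b_k\ge0$. Let $V=A_0+\sum_ia_i$. The two literals of $x_k$ have \emph{level} $k$, and all other items have level $1$. Then $\Phi$ is true if and only if
\begin{itemize}
\item[$(\ast)$] one can choose, for each $y$, a subset of weight $A(y)$, in such a way that the membership of each item of level $k$ depends only on $y_k,\dots,y_n$.
\end{itemize}

\noindent\textbf{The checkpoints.} Let $d=n+2$. Let $p_1,\dots,p_n$ be the first $n$ odd primes and $p$ their product. Let $B$ be the smallest power of two with $B\ge\beta p$, and put
$$K=B^{n+1}+2V,\qquad g_0=p,\qquad g_k=B^kp/p_k\quad(1\le k\le n).$$
Let $m_0$ be a large multiple of $pB^n$. For $e,f\in\{0,1\}$ and $y\in\{0,1\}^n$, we define the \emph{slot} $m(e,y)$ and the checkpoint $t(f,e,y)$ by
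$$m(e,y)=m_0+p+ep+\sum_{k=1}^ny_kg_k,\qquad t(f,e,y)=K\,m(e,y)+f .$$
Thus $L=K(m_0+p)$ and $(G_1,\dots,G_d)=(1,Kg_0,\dots,Kg_n)$. Condition (C1) holds because $K\ge\beta$ and because $g_{k+1},\dots,g_n$ are multiples of $B^{k+1}\ge\beta g_k$. Note also that
$$0<p+ep+\sum_{1\le j<k}y_jg_j\le2pB^{k-1}<B^k\qquad(1\le k\le n+1).$$
A slot $m=m(e,y)$ therefore has the following properties, for $1\le k\le n$.
\begin{itemize}
\item[(S1)] $m\bmod p_k=y_k\,(g_k\bmod p_k)$. So $p_k$ divides $m$ if and only if $y_k=0$, and $\lfloor m/p_k\rfloor$ is affine in $(e,y)$.
\item[(S2)] $B^k$ does not divide $m$, and
$$q_k(y)\equals\lceil m/B^k\rceil=1+\Bigl(m_0+\sum_{j\ge k}y_jg_j\Bigr)\big/B^k$$
is affine in $y$. We have $q_k(y)=q_k(y')$ if and only if $y$ and $y'$ agree in coordinates $k,\dots,n$.
\item[(S3)] Any other slot differs from $m$ by at least $p\ge3$ and by less than $B^{n+1}$.
\end{itemize}

\noindent\textbf{The core.} For each $k$ with $b_k>0$, the core has a sporadic task with requirement $b_kK$ and separation $p_kK$. By (S1), its request at the two checkpoints of a slot $m$ is
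\begin{equation}\label{eq:univ}
\RBF(Km)=b_kK\bigl(\lfloor m/p_k\rfloor+y_k\bigr),\qquad\RBF(Km+1)=b_kK\bigl(\lfloor m/p_k\rfloor+1\bigr).
\end{equation}

For each item $i$, of level $k$, let $\lambda=1+1/(KB^k)$. The core has a task with two configurations, whose requirements and separations are
$$(C,T)=\bigl(a_iK,\ K/\lambda\bigr)\qquad\text{and}\qquad(C,T)=\bigl(a_i(K+1),\ (K+1)/\lambda\bigr).$$
All separations in the core are at most $pK\le H$, which gives (C2).

A dense scenario of this task releases its jobs at times $\rho_j/\lambda$, where $0=\rho_0<\rho_1<\cdots$ is any sequence of integers with gaps $K$ or $K+1$. Job $j$ has requirement $a_i(\rho_{j+1}-\rho_j)$, so
$$\RBF(t)=a_i\min\{\rho_j:\rho_j\ge\lceil\lambda t\rceil\}.$$
For a slot $m=m(e,y)$, put $h_i=Km+q_k(y)$. We have $\lambda(Km+f)=Km+f+(m+f/K)/B^k$, and $B^k$ does not divide $m$. Hence $\lceil\lambda(Km+f)\rceil=h_i+f$. We describe the scenario near this slot by the two integers
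$$u_i(e,y)=h_i-\max\{\rho_j:\rho_j\le h_i\},\qquad v_i(e,y)=h_i+K-\min\{\rho_j:\rho_j>h_i\}.$$
Clearly $u_i\ge0$. The two terms $\rho_j$ involved are consecutive and differ by $K+u_i-v_i$, so $v_i\in\{u_i-1,u_i\}$. With this notation,
\begin{equation}\label{eq:exist}
\RBF(Km)=a_ih_i+a_i(K-v_i)[u_i\ge1],\qquad\RBF(Km+1)=a_i(h_i+K-v_i).
\end{equation}

\noindent\textbf{The thresholds.} The function $F(e,y)=\sum_ia_ih_i+K\sum_kb_k\lfloor m/p_k\rfloor$ is affine by (S1) and (S2), and only its constant term depends on $m_0$. We set
$$\theta(f,e,y)=F(e,y)-A(y)+(1-f)KA_0+fK\Bigl(\sum_ia_i+\sum_kb_k\Bigr).$$
Add up \eqref{eq:univ} and \eqref{eq:exist}, and use $\sum_kb_ky_k=A_0-A(y)$. The inequality $W(t(f,e,y))\ge\theta(f,e,y)$ becomes
\begin{align}
\sum_ia_i(K-v_i)[u_i\ge1]&\ge(K-1)A(y)&&\text{for }f=0,\label{eq:early}\\
\sum_ia_iv_i&\le A(y)&&\text{for }f=1,\label{eq:late}
\end{align}
where $u_i$ and $v_i$ are taken at $(e,y)$.

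\begin{property}\label{prop:complete}
If $\Phi$ is true, the checkpoint system is satisfiable.
\end{property}

\begin{proof}
Choose subsets as in $(\ast)$, and let $\xi_i(y)\in\{0,1\}$ indicate whether item $i$ is in the subset for $y$. For an item $i$ of level $k$, we look for a scenario $\rho_j=Kj+z_j$, where $z_0=0$ and $z_{j+1}-z_j\in\{0,1\}$, such that for every $y$
$$z_j=q_k(y)-\xi_i(y)\qquad\text{whenever } m(0,y)\le j\le m(1,y)+1 .$$
At a slot $m=m(e,y)$, such a scenario has $\rho_m=h_i-\xi_i(y)$ and $\rho_{m+1}=\rho_m+K$. Hence $u_i=v_i=\xi_i(y)$, and \eqref{eq:early} and \eqref{eq:late} both hold with equality.

It remains to check that the prescribed values of $z$ can be interpolated. The first one lies between $0$ and $m(0,0)$, so it can be reached from $z_0=0$. Let $y$ and $y'$ be consecutive in the order of the slots, and let $\Delta=m(0,y')-m(0,y)$, a positive multiple of $B$. If $q_k(y)=q_k(y')$, then $\xi_i(y)=\xi_i(y')$ by (S2), and the prescribed value does not change. Otherwise it increases by at least $0$ and by at most
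$$q_k(y')-q_k(y)+1\le\Delta/B+2\le\Delta/2 .$$
There are $\Delta-p-1\ge\Delta/2$ steps available for this, since $B\ge8p$.
\end{proof}

\begin{property}\label{prop:sound}
If the checkpoint system is satisfiable, $\Phi$ is true.
\end{property}

\begin{proof}
Fix scenarios that satisfy \eqref{eq:early} and \eqref{eq:late} at every slot. All $v_i$ are at least $-1$, so \eqref{eq:late} gives $v_i\le V-1$, and then $u_i\le V$. For the same reason \eqref{eq:early} gives $(K+1)\sum_ia_i[u_i\ge1]\ge(K-1)A(y)$. As $2A(y)<K+1$ and the sum is an integer,
\begin{equation}\label{eq:early2}
\sum_ia_i[u_i\ge1]\ge A(y).
\end{equation}

We claim that, for an item $i$ of level $k$ and two slots $m=m(e,y)<m'=m(e',y')$,
\begin{equation}\label{eq:mono}
q_k(y)=q_k(y')\quad\Longrightarrow\quad u_i(e',y')\le v_i(e,y).
\end{equation}
Write $h$ and $v$ for the values at $m$, and $h'$ and $u'$ for those at $m'$. Then $h'-h=K(m'-m)\ge3K$ by (S3). So the interval $(h,h']$ contains terms of the sequence $\rho$, the first being $h+K-v$ and the last $h'-u'$. Let $w$ be the number of gaps of size $K+1$ between these two terms. Their difference is congruent modulo $K$ both to $w$ and to $v-u'$. Now $0\le w\le m'-m<B^{n+1}$ and $-V-1\le v-u'<V$, so $|w-(v-u')|<K$. Hence $v-u'=w\ge0$, which proves \eqref{eq:mono}.

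Apply \eqref{eq:mono} to the two slots $m(0,y)$ and $m(1,y)$. For every item,
$$[u_i(1,y)\ge1]\le u_i(1,y)\le v_i(0,y).$$
Multiply by $a_i$ and sum over $i$. The left side becomes at least $A(y)$ by \eqref{eq:early2}, and the right side at most $A(y)$ by \eqref{eq:late}. So equality holds for every item. The numbers $\xi_i(y)\equals v_i(0,y)$ are therefore in $\{0,1\}$, and they define a subset of weight $A(y)$.

Finally, let $y$ and $y'$ agree in coordinates $k,\dots,n$, with $m(0,y)<m(0,y')$. For each of the two literals $i$ of $x_k$, \eqref{eq:mono} gives $\xi_i(y')\le u_i(0,y')\le\xi_i(y)$. Both subsets contain exactly one of these two literals, so they contain the same one. For items of level $1$ there is nothing to check. Thus $(\ast)$ holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All numbers above have polynomially many bits. Properties~\ref{prop:complete} and~\ref{prop:sound} and Theorem~\ref{thm:checkpoint} yield a task set of the required form. It is unschedulable under every order if $\Phi$ is true, and schedulable under deadline monotonic priorities otherwise. As PSPACE is closed under complement, both problems are PSPACE-hard. Membership follows from Property~\ref{prop:upper}, since priority orders can be tried one after the other in the same space.
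\end{proof}

Theorem~\ref{thm:main} rules out two natural ways of designing an exact test, unless the polynomial hierarchy collapses. First, no polynomial-time algorithm can decide schedulability even if it may call an integer linear programming solver for free, since this would place the problem in $\mathrm{P}^{\mathrm{NP}}$. Second, it is not enough to examine the dense scenarios with polynomially many changes of configuration. Such a scenario has a short description from which $\RBF(t)$ is easily computed, so this would place the problem in $\PiTwo$.

\subsection{Recurring Branching Tasks}

In a dense scenario, a recurring branching task returns to its root at fixed intervals, so it cannot write in its phase. It does remember, for one period, which branch it took. This is enough to pass the state of a machine from one group of checkpoints to the next.

\begin{theorem}\label{thm:rb}
With constrained deadlines, \ftp{} schedulability is PSPACE-complete for recurring branching tasks, even with at most two leaves per task, and for digraph tasks. This remains true with deadline monotonic priorities, under either restriction (a) or (b) of Theorem~\ref{thm:main}.
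\end{theorem}

\begin{proof}
By Property~\ref{prop:upper} and Theorem~\ref{thm:checkpoint}, it suffices to show that satisfiability is PSPACE-hard when the core consists of such recurring branching tasks.

\emph{Step 1: the machine.} Consider a deterministic polynomial-space machine and an input. Encode the complete states of the machine as $n$-bit integers, with a unique accepting state that is its own successor. The input is accepted if and only if there is a sequence $w_0,\dots,w_{2^n}$ from the initial state to the accepting state in which each term is the successor of the previous one.

Express the successor relation by a 3-CNF formula with auxiliary variables, and apply Property~\ref{prop:ss} with no $y$-variables. We get weights $a_i$ and a target $A$. Let $\inp_i=2^b$ if item $i$ is the positive literal of bit $b$ of the first state ($0\le b<n$), and $\inp_i=0$ otherwise. Define $\out_i$ in the same way for the second state. For a subset $I$, write $a(I)$, $\inp(I)$ and $\out(I)$ for the corresponding sums. Since $0\le\out(I)<2^n$, an $n$-bit integer $w'$ is the successor of $w$ if and only if some subset $I$ satisfies
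\begin{equation}\label{eq:step}
\inp(I)-w=0\qquad\text{and}\qquad\out(I)+2^n(a(I)-A)-w'=0 .
\end{equation}

\emph{Step 2: tasks defined by tables.} Let $d=n+2$, $G_k=\beta^{k-1}$, $L\equiv1\pmod{\beta^d}$ and $X=2^n(A+\sum_ia_i+2)$. Then $P_k=\beta^k$, and (C1) holds. Fix $k\ge2$. The \emph{position} $t(y)\bmod P_k$ depends only on $y_1,\dots,y_k$ and lies in $[1,P_k/2)$, and $\lfloor t(y)/P_k\rfloor$ is affine in $y$. A \emph{table of level $k$} is a nondecreasing function from these positions to $\{0,\dots,8X\}$. Our tables will take at most six values.

Given one or two tables of level $k$, we build a task of period $P_k\le H$. Its root has requirement $9X$, and each table $\phi$ gives a path leaving the root. At every position $r$ where $\phi$ increases (starting from the value $0$), the path has a job at offset $r-1/2$ whose requirement is the increase. The path ends with a job at offset $P_k/2$, which brings its total, without the root, to $9X$. A dense scenario starting at the root has
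$$\RBF(t(y))=18X\lfloor t(y)/P_k\rfloor+9X+\phi(t(y)\bmod P_k),$$
where the table $\phi$ is chosen freely in each period. A dense scenario starting at another vertex releases the root only $\lfloor t(y)/P_k\rfloor$ times before $t(y)$, because positions are below $P_k/2$ and offsets are at most $P_k/2$. Its request is then at most $18X\lfloor t(y)/P_k\rfloor+9X$. We may thus assume that all scenarios start at the root. Up to a fixed affine function, $W(t(y))$ is then the sum of the chosen tables.

\emph{Step 3: the core.} Group the checkpoints into $2^n$ \emph{rounds} of four. The checkpoint $t(y)$ has number $j=y_1+2y_2$ in round $h=\sum_{k\ge3}2^{k-3}y_k$. For $j=0,1,2,3$, let $\chi_j(\mu,\nu)$ be $\mu,-\mu,\nu,-\nu$ respectively. The core has four kinds of tasks.
\begin{enumerate}
\item For each item $i$, a task of level $2$ with the two tables $(2j+1)X$ and $(2j+1)X+\chi_j(\inp_i,\out_i+2^na_i)$.
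\item One task of level $2$ with the single table $(2j+1)X+\chi_j(0,-2^nA)$.
\item For each $k\in\{3,\dots,d\}$ and each bit $b$, a task of level $k$ with one table for each $\omega\in\{0,2^b\}$. At the last two positions with $y_k=0$ and the first two with $y_k=1$, the table takes the values
$$X-\omega,\quad3X+\omega,\quad5X-\omega,\quad7X+\omega .$$
It equals $0$ before these four positions and $8X$ after them.
\item For each bit $b$, a task of level $d$ with a single table. It equals $X-\omega$ and $3X+\omega$ at the first two positions, $5X-\omega'$ and $7X+\omega'$ at the last two, and $4X$ in between. Here $\omega,\omega'\in\{0,2^b\}$ are the contributions of bit $b$ to the initial and to the accepting state.
\end{enumerate}
All arguments of $\chi_j$, as well as $\omega$ and $\omega'$, are smaller than $X$ in absolute value, so these functions are indeed tables.

\emph{Step 4: adding the tables.} In round $h$, the tasks of the first kind choose an arbitrary subset $I_h$ of items. Subtract the affine function $8Xy_k$ from a table of the third kind. What remains is $(2j-3)X-\chi_j(\omega,\omega)$ at its four middle positions and $0$ elsewhere. For $0<h<2^n$, the boundary between rounds $h-1$ and $h$ is the middle of the positions of exactly one period of exactly one level $k\ge3$. In that period, the $n$ tasks of the third kind and of level $k$ choose an arbitrary $n$-bit integer $w_h$, the sum of their values $\omega$. After subtraction of $4X$, the tasks of the fourth kind play the same role at the two ends, with $w_0$ fixed to the initial state and $w_{2^n}$ to the accepting state.

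At every checkpoint, exactly $n$ tasks thus contribute a term $(2j-3)X$. As $j$ is affine in $y$, there is a fixed affine function $\theta$, computable in polynomial time, such that
$$W(t(y))=\theta(y)+\chi_j\bigl(\inp(I_h)-w_h,\ \out(I_h)+2^n(a(I_h)-A)-w_{h+1}\bigr).$$
The last term is nonnegative for all four values of $j$ if and only if both of its arguments vanish. By \eqref{eq:step}, the system with thresholds $\theta$ is satisfiable if and only if the machine accepts.
\end{proof}

\subsection{Cyclic Tasks}

A cyclic task makes a single choice, that of its first frame. This choice supplies one block of quantifiers. As in earlier reductions~\cite{LW,VTS}, the other block is encoded in the residues of a time instant.

\begin{theorem}\label{thm:mf}
With constrained deadlines, \ftp{} schedulability is $\PiTwo$-complete for cyclic \gmf{} tasks, and even for multiframe tasks with at most three frames. This remains true with deadline monotonic priorities, under either restriction (a) or (b) of Theorem~\ref{thm:main}.
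\end{theorem}

\begin{proof}
By Property~\ref{prop:upper} and Theorem~\ref{thm:checkpoint}, it suffices to show that satisfiability is $\SigmaTwo$-hard for such cores. Evaluating $\exists y_1\cdots y_n\,\forall y_{n+1}\cdots y_d\ \psi(y)$, where $\psi$ is a disjunction of terms of three literals, is $\SigmaTwo$-complete~\cite{Stockmeyer}. This formula is true if and only if some $\xi\in\{0,1\}^n$ satisfies
\begin{equation}\label{eq:dnf}
\sum_{i=1}^n[y_i\ne\xi_i]+\sum_{\text{terms }\gamma}[\gamma\text{ is true under }y]\ge1\qquad\text{for all }y\in\{0,1\}^d .
\end{equation}

Let $\alpha$ range over the indices $i\le n$ and the terms $\gamma$. Put $r_i(y)=3y_i$, and let $r_\gamma(y)$ be the number of true literals of $\gamma$, minus $2$. These functions are affine. Let the numbers $p_\alpha$ be the squares of the successive primes from $5$ on, so that $p_\alpha\equiv1\pmod3$. Let $p=3\prod_\alpha p_\alpha$, and let $B$ be the smallest power of two with $B\ge\beta p$.

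Since $B$ is invertible modulo $p$, the Chinese remainder theorem gives $g_k\in\{1,\dots,p\}$ such that $G_k=B^kg_k$ is a multiple of $3$ and is congruent, modulo each $p_\alpha$, to the coefficient of $y_k$ in $r_\alpha$. Then $P_k\ge B^{k+1}\ge\beta G_k$ for $k<d$, so (C1) holds. Choose $L\equiv1\pmod3$ with $L\equiv r_\alpha(0)\pmod{p_\alpha}$ for all $\alpha$. Each function $\ell_\alpha(y)=(t(y)-r_\alpha(y))/p_\alpha$ is then affine with integer values. Moreover $\ell_i(y)\equiv1\pmod3$ for $i\le n$, and
$$\lceil t(y)/p_\alpha\rceil=\ell_\alpha(y)+[r_\alpha(y)>0].$$

For each term $\gamma$, the core has a sporadic task with requirement $1$ and separation $p_\gamma$. Its request at $t(y)$ is $\ell_\gamma(y)+[\gamma\text{ is true under }y]$. For each $i\le n$, the core has a multiframe task with separation $p_i$ and requirements $3,1,2$ in cyclic order. All these separations are at most $p\le H$. The task of index $i$ releases $\ell_i(y)+y_i\equiv1+y_i\pmod3$ jobs before $t(y)$. According to whether its first job has requirement $3$, $2$ or $1$, its request is $2(\ell_i(y)+y_i)$ plus
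$$[y_i\ne1],\qquad[y_i\ne0]\qquad\text{or}\qquad-1 .$$
The third choice is never useful, and the first two correspond to $\xi_i=1$ and $\xi_i=0$. With $\theta(y)=1+\sum_\gamma\ell_\gamma(y)+2\sum_i(\ell_i(y)+y_i)$, the system is satisfiable if and only if \eqref{eq:dnf} holds for some $\xi$.
\end{proof}

\subsection{Small Parameters}

Theorem~\ref{thm:main} does not exclude an exact pseudo-polynomial test for \ncgmf{} tasks. A direct reduction does, unless $\mathrm{P}=\mathrm{NP}$. Like the reduction of~\cite{SY12} for cyclic tasks, it starts from 3-Partition.

\begin{theorem}\label{thm:unary}
With integer parameters written in unary and no bound on the number of configurations, \ftp{} schedulability of \ncgmf{} tasks with constrained deadlines is coNP-complete. This remains true with implicit deadlines.
\end{theorem}

\begin{proof}
Membership is part of Property~\ref{prop:upper}. Given positive integers $a_1,\dots,a_{3m}$ of sum $mA$, it is strongly NP-hard to decide whether they can be split into $m$ groups of sum $A$~\cite{GJ}. Let $T^k=mA(m+k)$ for $1\le k\le m$. For each $i$, create a task with the $m$ configurations $(ka_i,T^k,T^k)$. At the lowest priority, add a sporadic task with requirement $C=T^1/2+1$, and with deadline and separation $T^m$. For the first $3m$ tasks, Condition~\eqref{eq:exact} fails at $t=T^1$, where the demand is at most $m^2A$.

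Consider \eqref{eq:exact} for the last task. As $T^m\le2T^1$, every other task releases at most two jobs before $T^m$, and we may assume that its second job is in configuration $m$. Only the instants $T^1,\dots,T^m$ need to be checked. Let $A+\delta_j$ be the sum of the $a_i$ over the tasks whose first job is in configuration $j$, so that $\sum_j\delta_j=0$. At $t=T^k$, Condition~\eqref{eq:exact} reads $C+\sum_jj(A+\delta_j)+m\sum_{j<k}(A+\delta_j)>T^k$, that is,
$$\sum_{j=1}^mj\delta_j+m\sum_{j<k}\delta_j\ge0 .$$
The left sides of these $m$ inequalities add up to $m^2\sum_j\delta_j=0$. So they all hold if and only if they are all equalities. Taking successive differences, we see that this happens exactly when all $\delta_j$ are zero. Hence the task set is unschedulable if and only if the partition exists.
\end{proof}

\section{Open Questions and Conclusion}
For constrained deadlines and binary parameters, uniprocessor \ftp{} schedulability has three levels of difficulty in the models considered here. It is NP-complete for sporadic tasks~\cite{EY17}, $\PiTwo$-complete when frames follow a fixed cycle, and PSPACE-complete once tasks can branch, even between two configurations of equal utilization.

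Our reductions rely on very fine differences between parameters, and they say nothing against tests that tolerate a small loss of processor speed. They also leave the following questions unanswered.

\begin{itemize}
\item We obtain implicit deadlines or small utilization, but not both. For sporadic tasks with implicit deadlines and rate monotonic priorities, hardness begins exactly at utilization $\ln2$~\cite{Ekberg20}. At which utilization does PSPACE-hardness begin for \ncgmf{} tasks?
\item The lower bounds carry over to arbitrary deadlines, but Property~\ref{prop:upper} does not cover that case. Does the classification stay the same?
\item In engine-control applications~\cite{Davis}, bounds on the acceleration tie successive separations together. Can a task still store information in its phase under these physical constraints?
\end{itemize}

\end{document}
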